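# Spontaneous Untying of Deep Residual Networks: Neural ODEs with Square-Root Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep residual networks whose layers are equal at initialization converge, under gradient flow, to neural ordinary differential equations (ODEs) that interpolate the data. This is known for small labels and a width at least proportional to the sample size $n$. We study how far the width can be lowered, for Gaussian labels of size $\varepsilon$. Let the width, the input dimension and the hidden dimension be of order $n^\omega$. For $\omega<1$, no convergence rate independent of $\varepsilon$ is possible. Nevertheless, for $1/2<\omega<1$ and polynomially small $\varepsilon$, we prove that a tanh network stalls, unties its own layers, and converges to an interpolating neural ODE. We compute the training time, which scales as $\varepsilon^{-1}\log(1/\varepsilon)$, and the limiting weights, which follow half a period of a sinusoid across depth. The exponent $1/2$ is optimal at this time scale. For $\omega<1/2$, halving the loss with weights whose Lipschitz constant across depth is bounded takes time at least $\varepsilon^{-5/4}$, up to factors polynomial in $n$, whatever the depth.

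## 1 Introduction

A residual network builds its prediction by adding many small corrections to a hidden state (He et al., 2016). We consider the recursion

$$
h_l=h_{l-1}+\frac1{L\sqrt m}V_l\,\sigma\Big(\frac1{\sqrt q}W_lh_{l-1}\Big),\qquad l\in\{1,\dots,L\},\tag{1}
$$

with depth $L$, hidden dimension $q$ and width $m$. When the weights vary smoothly with $l/L$, it discretizes a neural ODE (Chen et al., 2018),

$$
\frac{dh}{ds}(s)=\frac1{\sqrt m}\mathcal V(s)\,\sigma\Big(\frac1{\sqrt q}\mathcal W(s)h(s)\Big),\qquad s\in[0,1].\tag{2}
$$

Marion et al. (2024) proved that gradient flow preserves this smoothness. They start from the *weight-tied* initialization, where $V_l=0$ and all the $W_l$ equal one Gaussian matrix. If the labels are small and $m$ is at least a constant times $n$, they show that the loss decays exponentially and that the network converges to an interpolating neural ODE.

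The condition on $m$ takes no advantage of depth. This is a consequence of the tie: at initialization, the $L$ layers offer $L$ copies of the same $m$ features. A narrower network can succeed only if training creates new features, and a Polyak-Łojasiewicz (PL) condition at initialization cannot detect this. It is therefore natural to ask whether linear width is needed by the network or only by the proof.

**Contributions.** We first prove lower bounds on the training time (Section 4.1). They show that the convergence rate of Marion et al. (2024) cannot hold with sublinear width and input dimension, and that further slowdowns occur below $\sqrt n$. Our main result (Section 4.2) is that convergence to an interpolating neural ODE survives down to width $n^\omega$, for any $\omega>1/2$. We use the same initialization and gradient flow, with no added noise or penalty. The mechanism is an instability across depth, which we describe precisely enough to obtain the loss curve and the limiting ODE. Together, these results identify $\sqrt n$ as a second threshold for the training time (Section 4.3).

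## 2 Related work

**Large-depth limits of training.** Sander et al. (2022) obtain a neural ODE limit for trained linear residual networks, and Marion et al. (2024) treat nonlinear ones. With independently initialized layers, depth plays the role of width and the limit is an infinitely wide ODE (Chizat, 2025; Chaintron et al., 2026). Those two works concern a fixed number of training steps, and the diversity of features that they exploit is absent under weight tying.

**Overparameterization.** Barboni et al. (2022, 2024) prove long-time convergence of wide continuous-depth networks from local PL conditions. For networks of fixed depth, about $n$ parameters suffice (Montanari and Zhong, 2022), and hence about $\sqrt n$ neurons (Bombari et al., 2022). These results rest on a tangent kernel that is invertible at initialization. In our setting, its rank is $o(n)$. Bai and Lee (2020) use the quadratic term of a network after suppressing the linear term by randomization. Here, the unmodified dynamics reach a quadratic regime.

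**Plateaus and symmetry breaking.** Duplicated neurons create plateaus that can be left by splitting them (Fukumizu and Amari, 2000; Liu et al., 2019). Logistic learning curves appear in Saxe et al. (2014), and the spectral analysis of the early phase follows the approach of Stöger and Soltanolkotabi (2021). We borrow these ideas. The difference is that no perturbation separates our copies: their order of composition does. Our lower bounds adapt the ball-box estimate of sub-Riemannian geometry (Montgomery, 2002). In that language the initialization is a singular control, which Gassiat and Suciu (2024) avoid by initializing with a rough path.

## 3 Definitions and notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_\infty$ for the largest absolute entry of a vector, and $\|\cdot\|$ for operator norms.

**Residual network.** The input $x\in\mathbb R^d$ is mapped to $h_0=Ax\in\mathbb R^q$, where $q>d$. The hidden states follow (1) with $\sigma=\tanh$, and the scalar output is $Bh_L$. We let $Z_l=(V_l,W_l)$.

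**Data and loss.** The inputs are $x_i=\sqrt q\,u_i$, $1\le i\le n$, with $|u_i|=1$. The label vector is $y=\varepsilon\sqrt n\,\xi$, where $\xi\sim\mathcal N(0,I_n/n)$ is independent of the inputs and of the initialization. Thus the labels are i.i.d. $\mathcal N(0,\varepsilon^2)$. With $F\in\mathbb R^n$ the vector of predictions, the loss is $\ell=|F-y|^2/n$.

**Initialization.** As in Marion et al. (2024), $A=(I_d,0)^\top$, $B=e_q^\top$, $V_l=0$ and $W_l=W$, where $W$ has independent standard Gaussian entries. In particular, $F=0$ initially.

**Size and smoothness of the weights.** Let $\theta=(\Delta A,(\Delta Z_l)_l,\Delta B)$ be the displacement from initialization, and set

$$
\|\theta\|_2^2=|\Delta A|^2+|\Delta B|^2+\frac1L\sum_l|\Delta Z_l|^2,\qquad \operatorname{Lip}(\theta)=L\max_{l<L}|\Delta Z_{l+1}-\Delta Z_l|.
$$

The norm $\|\theta\|_\infty$ is obtained by replacing the average over $l$ by a maximum. Gradients and adjoints refer to $\|\cdot\|_2$.

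**Training algorithm.** The parameters follow $\dot\theta=-\nabla\ell(\theta)$. This is the gradient flow of Marion et al. (2024), in which $\dot Z_l=-L\,\partial\ell/\partial Z_l$. Since $\dot\ell=-\|\dot\theta\|_2^2$, the Cauchy-Schwarz inequality gives

$$
\|\theta(t)\|_2^2\le t\,\ell(0),\tag{3}
$$

so the flow exists for all $t\ge0$.

## 4 Training below linear width

We begin with the obstructions and then turn to the convergence theorem. All proofs are in the appendix.

### 4.1 Lower bounds on the training time

**Theorem 1.** *For every integer $j\ge1$, there is $C>0$ such that the following holds. Assume that $(1+d+jm)^j\le n/10$. Fix any inputs and any $W$ with $|W|\le2\sqrt{mq}$. With probability at least $1-Ce^{-n/C}$ over $\xi$, for all $L\ge1$ and $\varepsilon\in(0,1]$, every time $t$ such that $\ell(t)\le\ell(0)/2$ satisfies*

$$
t\ge(nmq)^{-C}\max\Big\{\varepsilon^{-2+\frac3{j+2}}\big(1+\operatorname{Lip}(\theta(t))\big)^{-\frac{j-1}{j+2}},\ \ \varepsilon^{-2+\frac2{j+1}}L^{-\frac{j-1}{j+1}}\Big\}.
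$$

For $j=1$, the bound is of order $1/\varepsilon$ at every depth. Theorem 6 of Marion et al. (2024) gives a convergence rate that does not depend on the size of the labels, so its conclusion requires $m+d$ to be at least of order $n$. For $j\ge2$, Theorem 1 says that a narrow network is either slower still or rough across depth.

### 4.2 Convergence with square-root overparameterization

Fix $\omega\in(0,1)$ and $C_0>1$. From now on, the $u_i$ are independent and uniform on the sphere, and

$$
N=n^\omega,\qquad N\le m,d,q\le C_0N.\tag{4}
$$

For a standard Gaussian variable $\zeta$, let $\beta_0=\mathbb E\,\sigma(\zeta)^2$ and $\beta_1=\operatorname{Var}\sigma'(\zeta)$. Define

$$
\gamma^2=\beta_1\Big(1+\frac{\beta_0}{\pi^2}\Big),\qquad\beta=\frac{\beta_0}{\pi^2+\beta_0},\qquad\mu=\frac{2\gamma\varepsilon}{\sqrt{nm}},\qquad\delta^2=\frac{\varepsilon\sqrt{nm}}\gamma .
$$

The number $\mu$ is the rate at which the layers separate, and $\delta$ is the amplitude that they reach.

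**Theorem 2.** *Assume (4) with $1/2<\omega<1$. There is $C>0$, depending only on $\omega$ and $C_0$, such that, if $e^{-\log^2n}\le\varepsilon\le n^{-C}$, the following statements hold with probability tending to one as $n\to\infty$, uniformly over $L\ge n$.*

*(i) For all $t\ge0$, $\ell(t)\le\varepsilon^{-1}e^{-\mu t/2}\ell(0)$. Moreover, uniformly over $t\ge0$,*

$$
\frac{\ell(t)}{\ell(0)}=\frac1{\big(1+e^{2\mu(t-t_*)}\big)^2}+o(1),\qquad\text{where}\quad t_*=\frac1{2\mu}\Big(\log\frac{(n/m)^{3/2}}\varepsilon+O(1)\Big).
$$

*(ii) For all $t\ge0$, $\|\theta(t)\|_\infty+\operatorname{Lip}(\theta(t))\le n^{O(1)}\sqrt\varepsilon$.*

*(iii) As $t$ and $L$ tend to infinity, $A$ and $B$ converge, and the weights converge uniformly across depth to Lipschitz continuous functions $\mathcal V_\infty,\mathcal W_\infty$. The corresponding neural ODE (2) interpolates the data.*

*(iv) There are $a_*\in\mathbb R^m$, $b_*\in\mathbb R^{m\times d}$ and $c_*\in\mathbb R^{(q-1)\times m}$, whose squared norms tend to $1$, $1-\beta$ and $\beta$, such that, up to an error $o(\delta)$ in $L^2([0,1])$,*

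$$
\mathcal V_\infty(s)=\sqrt2\,\delta\begin{pmatrix}-\sin(\pi s)\,c_*\\ \cos(\pi s)\,a_*^\top\end{pmatrix},\qquad\mathcal W_\infty(s)=W+\sqrt2\,\delta\cos(\pi s)\,(b_*,0).
$$

We outline the proof. The network first solves a least-squares problem on its $m+d$ initial features, which removes a vanishing fraction of the loss. A change in an early layer is then seen by more subsequent layers than a change in a late one, so the layers receive slightly different gradients. The Hessian of the loss amplifies this difference. Up to a small error, it is block diagonal in a trigonometric basis across depth, and the lowest frequency grows fastest. All neurons grow at nearly the same rate, so the growth creates enough features to make the tangent kernel invertible. A PL condition thus appears during training.

The main difficulty is to prevent a few neurons from taking over when the growth saturates. We do so by comparing the flow with an auxiliary flow whose loss is averaged over the labels.

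The same network with a single layer needs quadratically more time in $1/\varepsilon$.

**Proposition 3.** *Assume (4) with $1/2<\omega<1$, and let $L=1$. With probability tending to one, $\ell(t)>\ell(0)/2$ for all $t\le n^{-C}\varepsilon^{-2}$, where $C$ depends only on $\omega$ and $C_0$.*

### 4.3 Optimality of the square root

The comparison is simplest when powers of $n$ are negligible against powers of $\varepsilon$. Let $t_{1/2}$ be the first time at which the loss is halved.

**Corollary 4.** *Assume (4), $L\ge n$ and $\varepsilon=e^{-\log^2n}$. The following statements hold with probability tending to one.*

*(i) If $1/2<\omega<1$, then $t_{1/2}=\varepsilon^{-1+o(1)}$, and $\operatorname{Lip}(\theta(t))\le1$ for all $t$.*

*(ii) If $\omega<1/2$, any time at which $\ell(t)\le\ell(0)/2$ and $\operatorname{Lip}(\theta(t))\le1$ is at least $\varepsilon^{-5/4+o(1)}$. If $L$ is polynomial in $n$, then $t_{1/2}\ge\varepsilon^{-4/3+o(1)}$, with no condition on smoothness.*

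This follows from Theorem 2 and from Theorem 1 with $j=2$. Taking larger $j$, both exponents in (ii) tend to $-2$ as $\omega\to0$.

## 5 Conclusion

For weight-tied residual networks, the linear overparameterization of Marion et al. (2024) is optimal for a convergence rate independent of the label size. It is not needed for convergence to an interpolating neural ODE. Down to width $n^\omega$ with $\omega>1/2$, the layers untie by themselves along an explicit profile.

Our convergence theorem is more restrictive than theirs in other respects. It assumes the tanh activation, uniform inputs, Gaussian labels in a range of sizes, and comparable dimensions. Below $\sqrt n$, we prove a slowdown but do not claim that its exponents are sharp. Whether such networks eventually interpolate remains open.

# Appendix

**Organization of the Appendix.** Section A collects deterministic estimates. Section B proves the results of the paper, assuming a proposition on random matrices that is established in Section C.

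## A Some results for networks of any width

We assume that $|W|\le2\sqrt{mq}$. The symbol $\mathsf p$ denotes a quantity bounded by $(nmq)^C$, where $C$ does not depend on $L$, $\varepsilon$ or $\theta$. Both $\mathsf p$ and $C$ may change from line to line. Let $w_k\in\mathbb R^q$ be the $k$-th row of $W$, and $\tilde w_k\in\mathbb R^d$ its first $d$ coordinates.

**Lemma 5.** *For $0<\iota\le1$, one has $\|\theta\|_\infty\le2\iota^{-1/2}\|\theta\|_2+\iota\operatorname{Lip}(\theta)$.*

*Proof.* Place any layer in a window of $\lceil\iota L\rceil$ consecutive layers. It is within $\iota\operatorname{Lip}(\theta)$ of each of them, and the average of $|\Delta Z_l|$ over the window is at most $\iota^{-1/2}\|\theta\|_2$. The components $\Delta A,\Delta B$ add at most $\|\theta\|_2$. ∎

Let $F^{(j)}$ be the homogeneous term of degree $j$ in the Taylor expansion of $F$ at $\theta=0$, and let $J=F^{(1)}$. For $r\in\mathbb R^n$, set

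$$
\Lambda(r)=\max_k\Big|\sum_ir_i\sigma'(\tilde w_k\cdot u_i)u_i\Big|.
$$

**Lemma 6.** *(i) If $\|\theta\|_2\le1$, then $|F(\theta)-J\theta|\le\mathsf p\|\theta\|_2^2$.*

*(ii) For each $j$, the ranges of $F^{(1)},\dots,F^{(j)}$ lie in a subspace $\mathcal F_j$ of dimension at most $(1+d+jm)^j$, which depends only on the inputs and $W$.*

*(iii) If $\|\theta\|_\infty\le1$, then, with $\mathsf p$ depending on $j$ in the first line,*

$$
\begin{aligned}
|F(\theta)-F^{(1)}(\theta)-\dots-F^{(j)}(\theta)|&\le\mathsf p\|\theta\|_\infty^{j-1}\|\theta\|_2^2,\\
\|DF^{(2)}(\theta)^*r\|_\infty&\le\mathsf p|r|\|\theta\|_\infty,\\
\|DF(\theta)^*r-J^*r-DF^{(2)}(\theta)^*r\|_\infty&\le\mathsf p|r|\|\theta\|_\infty^2,\\
\operatorname{Lip}(DF(\theta)^*r)&\le\Big(\frac{\Lambda(r)}{\sqrt m}+\mathsf p|r|\|\theta\|_\infty\Big)\operatorname{Lip}(\theta)+\mathsf p|r|\|\theta\|_\infty .
\end{aligned}
$$

*Proof.* (i) Since $|\sigma|\le1$, each hidden state is within $\mathsf p\|\theta\|_2$ of its initial value. The activations of layer $l$ therefore move by at most $\mathsf p(|\Delta W_l|+\|\theta\|_2)$. Insert this bound in the output

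$$
B\Big(Ax+\frac1{L\sqrt m}\sum_lV_l\sigma(W_lh_{l-1}/\sqrt q)\Big)
$$

and apply the Cauchy-Schwarz inequality over $l$.

(ii) Consider the parameters $\lambda\theta$ and differentiate at $\lambda=0$. We claim that the derivative of $h_l$ of order $e\in\{1,\dots,j\}$ is a polynomial of degree at most $e$ in the coordinates of $u$ and the $jm$ numbers $\sigma^{(e')}(\tilde w_k\cdot u)$, $0\le e'<j$, with coefficients independent of $u$. This holds for $h_0$. If it holds for $h_{l-1}$, it holds for the argument of $\sigma$ in layer $l$. In the increment $\lambda V_l\sigma(\cdot)$, one derivative must fall on $\lambda$. The others produce one factor $\sigma^{(e')}$ times a polynomial of degree at most $e-1$. The claim follows by induction, and it extends to the output. Counting monomials proves (ii).

(iii) Write (1) as $h_l=h_{l-1}+\mathfrak f(h_{l-1},Z_l)/L$. For $\|\theta\|_\infty\le1$, we have $\|\partial_h\mathfrak f\|\le3$, and the derivatives of $\mathfrak f$ of any fixed order are bounded by $\mathsf p$ along the trajectory. Let

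$$
m_e=\frac1L\sum_l(|\Delta A|+|\Delta B|+|\Delta Z_l|)^e,
$$

so that $m_em_{e'}\le m_{e+e'}$ by Hölder's inequality. The chain rule, the discrete Grönwall inequality and induction on $e$ give $|\partial_\lambda^eh_l|\le\mathsf p\,m_e$ for $\lambda\in[0,1]$. Taylor's formula yields the first line.

The backward states $p_l=\partial(Bh_L)/\partial h_l$ satisfy $p_{l-1}=p_l+\partial_h\mathfrak f^\top p_l/L$, and their derivatives obey the same bounds. The components of $DF^*r$ are $\sum_ir_ip_{0,i}x_i^\top$, $\sum_ir_ih_{L,i}^\top$, and $\nabla\mathcal H_l(Z_l)$, where

$$
\mathcal H_l(Z)=\sum_ir_i\,p_{l,i}\cdot\mathfrak f(h_{l-1,i},Z).
$$

This gives the second and third lines.

Finally, $h_l$ and $p_l$ change by at most $\mathsf p\|\theta\|_\infty/L$ between successive layers. Hence $|\nabla\mathcal H_{l+1}(Z_{l+1})-\nabla\mathcal H_l(Z_{l+1})|\le\mathsf p|r|\|\theta\|_\infty/L$. On the segment $[Z_l,Z_{l+1}]$, the Hessian of $\mathcal H_l$ is within $\mathsf p|r|\|\theta\|_\infty$ of its value at initialization. The latter only couples the entry $(q,k)$ of $V_l$ with row $k$ of $W_l$, and has norm $\Lambda(r)/\sqrt m$. The last line follows. ∎

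The next lemma compares two approximate gradient flows of a quadratic model.

**Lemma 7.** *Let $Q$ be a homogeneous quadratic map between Euclidean spaces, and let $0<\alpha\le1$ satisfy $\dot\alpha=\lambda\alpha$. On an interval starting at $\tau_1$, suppose that*

$$
\dot z=-DQ(z)^*\rho+\mathsf d_1,\quad\rho=Q(z)-y,\qquad\dot{\bar z}=-DQ(\bar z)^*\bar\rho+\mathsf d_2,\quad\bar\rho=Q(\bar z)-y+\mathsf d_3 .
$$

*Let $e=z-\bar z$. If $|Q(e)|^2-2\bar\rho\cdot Q(e)\le(\lambda+\chi)|e|^2$ with $\chi\ge0$ and $\int\chi\le1$, then*

$$
\sup\frac{|e|^2}{\alpha^2}+\int|\rho-\bar\rho|^2\le C\Big[\frac{|e(\tau_1)|^2}{\alpha(\tau_1)^2}+\int\frac{|\mathsf d_3|^2}{\alpha^2}+\Big(\int\frac{|\mathsf d_1-\mathsf d_2|}\alpha\Big)^2\Big].
$$

*Proof.* We have $DQ(z)e=Q(z)-Q(\bar z)+Q(e)$ and $DQ(\bar z)e=Q(z)-Q(\bar z)-Q(e)$. Therefore

$$
\begin{aligned}
\tfrac12\tfrac d{d\tau}|e|^2&=-|\rho-\bar\rho|^2-(\rho-\bar\rho)\cdot(\mathsf d_3+Q(e))-2\bar\rho\cdot Q(e)+(\mathsf d_1-\mathsf d_2)\cdot e\\
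&\le-\tfrac12|\rho-\bar\rho|^2+|\mathsf d_3|^2+(\lambda+\chi)|e|^2+|\mathsf d_1-\mathsf d_2||e|.
\end{aligned}
$$

The term in $\lambda$ cancels in the derivative of $|e|^2/\alpha^2$. Grönwall's and Young's inequalities conclude the proof. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 1

By chi-squared concentration, with the stated probability, $1/2\le|\xi|^2\le2$ and the projection of $\xi$ on $\mathcal F_j$ has squared norm at most $|\xi|^2/5$. Then $\|\theta(t)\|_2^2\le2t\varepsilon^2$ by (3). If $\|\theta(t)\|_2>1$, the result follows. Otherwise, $\ell(t)\le\ell(0)/2$ implies

$$
\big(\sqrt{4/5}-\sqrt{1/2}\big)|y|\le\operatorname{dist}(F,\mathcal F_j)\le\mathsf p\|\theta\|_\infty^{j-1}\|\theta\|_2^2 .
$$

The last inequality comes from Lemma 6(iii) when $\|\theta\|_\infty\le1$, and from Lemma 6(i) otherwise. Lemma 5 with $\iota=(\|\theta\|_2/(1+\operatorname{Lip}(\theta)))^{2/3}$ gives

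$$
\|\theta\|_\infty\le3(1+\operatorname{Lip}(\theta))^{1/3}\|\theta\|_2^{2/3}.
$$

Also, $\|\theta\|_\infty\le\sqrt L\|\theta\|_2$. Substituting these two bounds yields the two terms of the theorem. ∎

### B.2 The quadratic model

We now work under the assumptions of Theorem 2. We write $x\lesssim x'$, or $x=\tilde O(x')$, for a bound up to a power of $\log n$. Set

$$
\eta=\max\big(\sqrt n/N,\sqrt{N/n}\big).
$$

This is a negative power of $n$, and $N^{-1/2}\le\eta$. Note that $\log(1/\delta)\lesssim1$. The exponent $C$ of Theorem 2 is chosen last, so that each of the finitely many terms $\mathsf p\,\delta^{e}$ with fixed $e>0$ below is at most $1/n$.

**Features.** Let $\tilde W$ have rows $\tilde w_k$. For a unit vector $u$, define

$$
\varphi(u)=\Big(u,\frac{\sigma(\tilde Wu)}{\sqrt m}\Big),\qquad\psi(u)=\sigma'(\tilde Wu)-\mathbb E_{u'}\sigma'(\tilde Wu'),
$$

where $u'$ is uniform on the sphere. Let $\Phi=[U,S]$ have rows $\varphi_i=\varphi(u_i)=(u_i,\sigma_i)$, and let $\Psi$ have rows $\psi_i=\psi(u_i)$. Let $D_k$ be the diagonal matrix formed from column $k$ of $\Psi$, so $\|D_k\|\le1$. Let $P$ be the orthogonal projector on the range of $\Phi$, and $\Pi=I-P$. Set

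$$
g(r)=\Psi^\top\operatorname{diag}(r)\Phi .
$$

Let $w_k'$ be the first $q-1$ coordinates of $w_k$, and $\Gamma_{kk'}=w_k'\cdot w_{k'}'/q$. For $b\in\mathbb R^{m\times d}$ with rows $b_k$ and $c\in\mathbb R^{(q-1)\times m}$, define linear maps

$$
M_k(b,c)=\frac1\gamma\Pi D_k\Big(Ub_k+\frac{Sc^\top w_k'}{\pi\sqrt q}\Big),\qquad M(a)=\sum_ka_kM_k\quad(a\in\mathbb R^m).
$$

They satisfy

$$
M_kM_{k'}^\top=\gamma^{-2}\,\Pi D_k\big(\mathbf 1_{k=k'}UU^\top+\pi^{-2}\Gamma_{kk'}SS^\top\big)D_{k'}\Pi.\tag{5}
$$

Let $\mathcal B=[\mathcal B_W,\mathcal B_V]$ have rows $\xi^\top M_k$, with blocks corresponding to $b$ and $c$. Put $\Sigma_W=\mathcal B_W\mathcal B_W^\top$, $\Sigma_V=\mathcal B_V\mathcal B_V^\top$ and $\Sigma=\Sigma_W+\Sigma_V$. A bar over these matrices denotes expectation over $\xi$.

Finally, let $\mathsf v\in\mathbb R^m$ be $\gamma/\sqrt m$ times the last $m$ coordinates of the least-squares solution $\Phi^+\xi$, and let $a_0=-\mathsf v/|\mathsf v|$. Given the inputs and $W$, the vector $\mathsf v$ depends only on $P\xi$, so it is independent of $\Pi\xi$.

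**Proposition 8.** *The following statements hold with probability tending to one.*

*(a) $|W|\le2\sqrt{mq}$, $\|W\|\le C\sqrt N$, the entries of $W$ are $\tilde O(1)$, and $\|\Psi\|\le C\sqrt n$. The $m+d$ singular values of $\Phi$ lie between $C^{-1}\sqrt{n/N}$ and $C\sqrt{n/N}$. Also, $|\xi|$ and $|\Pi\xi|$ equal $1+o(1)$.*

*(b) For all $a\in\mathbb R^m$, $\|M(a)\|\lesssim|a|+\sqrt{n/N}\,|a|_\infty$.*

*(c) The matrices $\bar\Sigma_W-(1-\beta)I$ and $\bar\Sigma_V-\beta I$ have norm $\tilde O(\eta)$ as operators on $\ell^\infty$ and on $\ell^2$.*

*(d) $C^{-1}\le n|\mathsf v|/\sqrt N\le C$, $|a_0|_\infty\lesssim N^{-1/2}$, and $\|M(a_0)M(a_0)^\top-\Pi\|\lesssim\eta$.*

*(e) $\|\Sigma_W-\bar\Sigma_W\|+\|\Sigma_V-\bar\Sigma_V\|\lesssim N^{-1/2}$.*

*(f) For every fixed matrix $E$, $\mathbb E_\xi\|g(E\xi)\|\lesssim\|E\|$. Moreover, $\|g(\Pi\xi)\|\lesssim1$.*

We work on this event. Statement (a) has two consequences, where $\|\cdot\|_*$ is the nuclear norm:

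$$
\sum_k|M_k(b,c)|^2\le C\frac nN|(b,c)|^2,\qquad\|M_kM(a)^\top\|_*\le Cn|a|_\infty.\tag{6}
$$

The first follows from the definition of $M_k$. For the second, the sum over $k'$ in (5) produces $a_kUU^\top D_k$ and $SS^\top\operatorname{diag}(x)$, where $x=\Psi\operatorname{diag}(a)\Gamma e_k$ satisfies $|x|\le C\sqrt n|a|_\infty$. It remains to use $\|XX'\|_*\le|X||X'|$ and $|u_i|,|\sigma_i|\le1$.

**Expansion of the network.** Let $v_l\in\mathbb R^m$ be the last row of $V_l$, and $V_l'$ its other rows. Let $b_{lk}$ be the first $d$ coordinates of row $k$ of $\Delta W_l$. Write $\operatorname{av}$ for the average over layers, and $(\mathcal IV)_l=\frac1L\sum_{l'<l}V_{l'}$. Expanding (1) gives

$$
\begin{aligned}
(J\theta)_i={}&\sqrt q\,\big(e_q^\top\Delta A\,u_i+\Delta B\,(u_i,0)\big)+\operatorname{av}(v)\cdot\sigma_i,\\
F^{(2)}(\theta)_i={}&\Delta B\big(\sqrt q\,\Delta A\,u_i+\operatorname{av}(V)\sigma_i\big)\\
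&+\frac1{\sqrt m}\operatorname{av}\sum_kv_{lk}\,\sigma'(\tilde w_k\cdot u_i)\Big[b_{lk}\cdot u_i+w_k^\top\Delta A\,u_i+\frac{w_k^\top(\mathcal IV)_l\sigma_i}{\sqrt q}\Big].
\end{aligned}
$$

On $\mathcal K=\ker J$, we have $\operatorname{av}(v)=0$, because $\Phi$ has full column rank. Set $G_2=\sqrt mF^{(2)}/\gamma$, and let $Q$ be the restriction of $\Pi G_2$ to $\mathcal K$. Since $\Pi\Phi=0$,

$$
Q(\theta)=\operatorname{av}\big[M(v_l)\big(b_l,\pi(\mathcal IV')_l\big)\big]+\frac1{\gamma\sqrt q}\operatorname{av}\sum_kv_{lk}W_{kq}\,\Pi D_kS(\mathcal Iv)_l=:Q_0(\theta)+Q_1(\theta).
$$

For $r$ in the range of $\Pi$, let $H(r)$ and $H_1(r)$ be the Hessians of $r\cdot Q$ and $r\cdot Q_1$. Thus $DQ(z)^*r=H(r)z$. By Proposition 8(a) and the Cauchy-Schwarz inequality, $\|H(r)\|\le C\max_k|\Phi^\top D_kr|$. Consequently,

$$
\|H(r)\|\le C\min\big(\|g(r)\|,\sqrt{n/N}\,|r|\big),\qquad|Q(z)|\le C\sqrt{n/N}\,\|z\|_2^2.\tag{7}
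$$

The formula for $Q_1$ gives

$$
\|H_1(r)\|\lesssim N^{-1/2}\|g(r)\|.\tag{8}
$$

**Frequencies across depth.** For $1\le\nu<L$, let

$$
\mathrm{co}_\nu(l)=\sqrt2\cos\frac{\pi\nu(l-1/2)}L,\qquad\mathrm{si}_\nu(l)=-\sqrt2\sin\frac{\pi\nu l}L,\qquad\kappa_\nu=\frac\pi{2L\sin(\pi\nu/2L)}.
$$

Both families are orthonormal for $\operatorname{av}$, and the first spans the sequences with zero mean. Summing cosines gives $\pi\mathcal I^*\mathrm{co}_\nu=\kappa_\nu\mathrm{si}_\nu$. Let $a^\nu,b^\nu$ be the coefficients of $v,b$ on $\mathrm{co}_\nu$, and $c^\nu$ the coefficient of $V'$ on $\mathrm{si}_\nu$. Then

$$
Q_0=\sum_\nu M(a^\nu)(b^\nu,\kappa_\nu c^\nu),\qquad\kappa_1=1+O(L^{-2}),\qquad\kappa_\nu\le0.6\ \text{ for }\nu\ge2.\tag{9}
$$

We denote by $[a,(b,c)]\in\mathcal K$ the vector whose only nonzero coefficients are $(a^1,b^1,c^1)=(a,b,c)$.

### B.3 Proof of Theorem 2

Rescale by $\tau=\mu t$ and $\vartheta=\theta/\delta$. Put $G(\vartheta)=F(\delta\vartheta)/(\varepsilon\sqrt n)$ and $r=G(\vartheta)-\xi$. With dots now denoting derivatives in $\tau$,

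$$
\dot\vartheta=-DG(\vartheta)^*r,\qquad\ell=\varepsilon^2|r|^2,\qquad|r|\le|\xi|\le2.
$$

The linear term of $G$ is $\delta^{-1}J_0$, where $J_0=\sqrt mJ/\gamma$ satisfies $J_0J_0^*\succeq P$. Its quadratic term is $G_2$. Decompose $\vartheta=f+z$, with $f\in\mathcal K^\perp$ and $z\in\mathcal K$. The size of $z$ will follow the logistic curve

$$
\dot\alpha=\lambda\alpha,\qquad\lambda=1-\alpha^2,\qquad\alpha(0)=\beta\delta|\mathsf v|/\sqrt2 .
$$

Let $\tau_1=\frac12\log(1/\delta)$, $\tau_2=4\log(1/\delta)$, and $\mathcal S(\tau)=\delta+\sup_{[0,\tau]}\|\vartheta\|_\infty$. Steps 1, 2 and 4 are carried out on the largest initial subinterval of $[0,\tau_2]$ on which

$$
\mathcal S\le\delta^{-1/10}\alpha.\tag{10}
$$

This inequality is strict at $\tau=0$. Step 5 shows that it holds up to $\tau_2$.

**Step 1: eliminating the fast variables.** By Lemma 6,

$$
\dot r=-DG\,DG^*r=-\delta^{-2}J_0J_0^*r+O(\mathsf p\,\mathcal S/\delta).
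$$

Hence $|Pr|\le2e^{-\tau/\delta^2}+\mathsf p\,\delta\mathcal S$. Lemma 6(i) also gives $\delta^{-1}J_0f=P(\xi+r)+O(\mathsf p\|\vartheta\|_2^2)$. Whenever $\|\vartheta\|_\infty\le\delta^{-1/10}$, it follows that

$$
\|f\|_2\le\mathsf p\,\delta(1+\|\vartheta\|_2^2),\qquad\|\vartheta\|_2\le2\|z\|_2+\mathsf p\,\delta.\tag{11}
$$

Let $f_0=J_0^+\xi$, whose $v$-component is constant and equal to $\mathsf v$. Let $\rho=Q(z)-\Pi\xi$. The preceding bounds and Lemma 6(iii) give

$$
\|f-\delta f_0\|_2\le\mathsf p\,\mathcal S\big(e^{-\tau/\delta^2}+\delta^{0.9}\big),\qquad|r-\rho|\le2e^{-\tau/\delta^2}+\mathsf p\,\delta^{0.7}.\tag{12}
$$

Up to $O(\mathsf p\,\delta\mathcal S^2)$, $\dot z$ is the projection on $\mathcal K$ of $-DG_2(z+f)^*r$. Replace $r$ by $\rho$ and $f$ by $\delta f_0$. In the term containing $f_0$, replace $\rho$ by $-\Pi\xi$, at a further cost $O(\mathsf p\,\delta\mathcal S^2)$. Using (10) and (12), we obtain

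$$
\dot z=-H(\rho)z+\delta\,\mathsf b+\mathsf e,\qquad\int\frac{\|\mathsf e\|_2}\alpha\le\sqrt\delta,\tag{13}
$$

where the constant vector $\mathsf b$ is the projection on $\mathcal K$ of $DG_2(f_0)^*\Pi\xi$.

The formula for $F^{(2)}$ shows that $\mathsf b$ is a sum of three terms:

- A vector of norm at most $\mathsf p$, with $V=0$ and $\Delta W_l$ independent of $l$. Every $H(r)$ vanishes on it.
- A vector of norm $\tilde O(N^{-1/2}|\mathsf v|)$ coming from the last row of $\mathcal IV$, bounded as in (8).
- The vector with $V_l'=\pi(\mathcal I^*\mathbf 1)_l\,\mathcal B_V^\top\mathsf v=\pi(1-l/L)\,\mathcal B_V^\top\mathsf v$.

The third term unties the layers. Its coefficient on $\mathrm{si}_1$ is $(-\sqrt2+O(1/L))\,\mathcal B_V^\top\mathsf v$.

**Step 2: linear growth.** Let $H=H(\Pi\xi)$. By (8) and (9), $H$ is within $\tilde O(N^{-1/2})$ of a block diagonal operator whose block at frequency 1 is

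$$
\begin{pmatrix}0&\mathcal B\\\mathcal B^\top&0\end{pmatrix}.
$$

By Proposition 8(c) and (e), this block has norm $1+\tilde O(\eta)$. The other blocks have norm at most $\sqrt{1-0.64\beta}+o(1)$. In particular, $\|H\|\le1+\tilde O(\eta)$.

For $\tau\le\tau_1$, we have $\alpha=\alpha(0)e^\tau(1+O(\mathsf p\,\delta))$, and (10) gives $\|H(Q(z))z\|_2\le\mathsf p\,\delta^{0.7}\alpha$. Duhamel's formula applied to (13) yields

$$
z(\tau)=\delta\int_0^\tau e^{\tau'H}\mathsf b\,d\tau'+O(\sqrt\delta\,\alpha).\tag{14}
$$

Thus $\|z\|_2\le\mathsf p\,\alpha$ and $\|H(\rho)\|\le\lambda+\tilde O(\eta)$ on this interval.

We evaluate (14) at $\tau_1$. The first term of $\mathsf b$ contributes $O(\mathsf p\,\delta)$. Dropping the second term, and replacing $H$ by the block diagonal operator when acting on the third, costs $\tilde O(N^{-1/2}\alpha)$. Because of the spectral gap, everything outside the positive spectral subspace of the first block contributes $O(\mathsf p\,\delta^e\alpha)$ for some fixed $e>0$.

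That subspace consists of the vectors $[a,\mathcal B^\top\Sigma^{-1/2}a]$, on which the block acts by $a\mapsto\Sigma^{1/2}a$. The projection of $[0,x]$ on it has $a=\frac12\Sigma^{-1/2}\mathcal Bx$. We apply this to $x=(0,-\sqrt2\,\mathcal B_V^\top\mathsf v)$, and then replace $\Sigma,\Sigma_V$ by their expectations using Proposition 8(e). Since $\mathcal B^\top a=M(a)^\top\xi$, the result is

$$
\big\|z(\tau_1)-[a_1,M(a_1')^\top\xi]\big\|_2\lesssim N^{-1/2}\alpha(\tau_1),\tag{15}
$$

where

$$
a_1=-\frac\delta{\sqrt2}\,e^{\tau_1\bar\Sigma^{1/2}}\bar\Sigma^{-1}\bar\Sigma_V\mathsf v,\qquad a_1'=\bar\Sigma^{-1/2}a_1 .
$$

By Proposition 8(c) and power series expansion around $I$, both $a_1$ and $a_1'$ equal $\alpha(\tau_1)a_0$ up to relative error $\tilde O(\eta)$, in $\ell^2$ and in $\ell^\infty$.

**Step 3: the flow averaged over the labels.** Endow matrices with the inner product $\langle X,X'\rangle_n=\operatorname{tr}(X^\top X')/n$ and its norm $|\cdot|_n$. On $[\tau_1,\tau_2]$, consider the gradient flow of $\frac12|R|_n^2$, where $R=M(a)Y-\Pi$:

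$$
\dot a_k=-\langle R,M_kY\rangle_n,\qquad\dot Y=-M(a)^\top R,\qquad a(\tau_1)=a_1,\quad Y(\tau_1)=M(a_1')^\top .
$$

It does not depend on $L$ or $\Pi\xi$, and it satisfies $Y=Y\Pi$ and $R=\Pi R\Pi$. With $M_0=M(a_0)$, we claim that

$$
|a-\alpha a_0|+\|M(a)-\alpha M_0\|\lesssim\eta\alpha,\qquad\|Y-\alpha M_0^\top\|\lesssim\sqrt\eta\,\alpha,\qquad\|R+\lambda\Pi\|\lesssim\sqrt\eta.\tag{16}
$$

We argue on the largest initial interval where $\|M(a)-\alpha M_0\|\le\sqrt\eta\,\alpha$. By Proposition 8(b), this norm and $\|Y-\alpha M_0^\top\|$ are $\tilde O(\eta\alpha)$ at $\tau_1$.

*Operator norms.* The matrix $E=Y-\alpha M_0^\top$ solves

$$
\dot E=-M(a)^\top M(a)E+\big[M(a)^\top(\Pi-\alpha M(a)M_0^\top)-\lambda\alpha M_0^\top\big].
$$

The first term is contractive, and the bracket has norm $O(\sqrt\eta\,\alpha)$ by Proposition 8(d). This proves the last two bounds of (16).

*Individual neurons.* Substitute $Y=M(a_1')^\top-\int_{\tau_1}^\tau M(a)^\top R$ in the equation for $a$, and replace each $R$ by $-\lambda\Pi$. Let $a'=a_1'+\int_{\tau_1}^\tau\lambda a$, and let $\mathcal A$ be the running maximum of $|a|_\infty$ and $|a'|_\infty$. The nuclear norm bound in (6) gives

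$$
|\dot a-\lambda\bar\Sigma a'|_\infty\lesssim\sqrt\eta\,\mathcal A,\qquad\dot a'=\lambda a.
$$

By Proposition 8(c), $\dot{\mathcal A}\le(\lambda+\tilde O(\sqrt\eta))\mathcal A$. Hence $|a|_\infty\lesssim N^{-1/2}\alpha$.

*Euclidean norm.* Apply Lemma 7 to the quadratic map $(a,Y)\mapsto M(a)Y$, with reference $(\alpha a_0,\alpha M_0^\top)$ and $\bar\rho=-\lambda\Pi$. The defects are

$$
\mathsf d_1=0,\qquad\mathsf d_2=(\lambda\alpha(I-\bar\Sigma)a_0,0),\qquad\mathsf d_3=\alpha^2(\Pi-M_0M_0^\top),
$$

of norm $\tilde O(\eta\alpha)$. Write $\hat a=a-\alpha a_0$. The hypothesis of the lemma holds with $\chi=\tilde O(\eta)$, since $|M(\hat a)E|_n^2\le\eta|E|_n^2$ and

$$
2\langle\Pi,M(\hat a)E\rangle_n\le2(\hat a^\top\bar\Sigma\hat a)^{1/2}|E|_n\le\|\bar\Sigma\|^{1/2}(|\hat a|^2+|E|_n^2).
$$

We get $|\hat a|\lesssim\eta\alpha$. Proposition 8(b) and the bound on $|a|_\infty$ now give $\|M(\hat a)\|\lesssim\eta\alpha$. This improves the working assumption, so (16) holds on $[\tau_1,\tau_2]$.

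Finally, $\frac d{d\tau}|R|_n^2\le-2|M(a)^\top R|_n^2\le-\alpha^2|R|_n^2$. Since $\alpha^2=1-\dot\alpha/\alpha$, we have $\int_{\tau_1}^{\tau_2-1}\alpha^2\ge2\log(1/\delta)$. Therefore

$$
|R|_n\le C\delta\quad\text{on }[\tau_2-1,\tau_2].\tag{17}
$$

**Step 4: the network follows the averaged flow.** We apply Lemma 7 to (13), with $\bar z=[a,Y\xi]$ and $\bar\rho=R\xi$. The initial error is bounded by (15), and $\int_{\tau_1}^{\tau_2}\|\mathsf d_1\|_2/\alpha\le\mathsf p\sqrt\delta$.

The defect $\mathsf d_3$ comes from $\kappa_1\ne1$ and from $Q_1(\bar z)$. As $\operatorname{av}(\mathrm{co}_1\cdot\mathcal I\mathrm{co}_1)=-1/(2L)$ and $L\ge n$,

$$
|\mathsf d_3|\le C\alpha^2\sqrt{n/N}/L\le CN^{-1/2}\alpha .
$$

The defect $\mathsf d_2$ has three parts. The effect of $\kappa_1\ne1$ is $O(\alpha/n)$. The term $H_1(\bar\rho)\bar z$ has norm $\tilde O(N^{-1/2}\alpha\|g(R\xi)\|)$ by (8). The last part has coordinates $\xi^\top R^\top M_kY\xi-\langle R,M_kY\rangle_n$. Conditionally on the inputs, $W$ and $P\xi$, these are centered Gaussian quadratic forms. By (6) and (16), the sum of their variances is at most

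$$
\frac2{n^2}\|R\|^2\sum_k|M_kY|^2\le\frac C{n^2}\cdot\frac nN\cdot n\alpha^2=\frac{C\alpha^2}N .
$$

Apply Markov's inequality to the time integrals of these quantities, using Proposition 8(f) for $R$ and for $R+\lambda\Pi$. On an event of probability tending to one that does not depend on $L$,

$$
\int_{\tau_1}^{\tau_2}\frac{\|\mathsf d_2\|_2}\alpha\lesssim N^{-1/2},\qquad\int_{\tau_1}^{\tau_2}\big(\|H(\bar\rho)\|-\lambda\big)_+\lesssim\sqrt\eta .
$$

The second bound uses $\|H(\bar\rho)\|\le\lambda\|H\|+C\|g((R+\lambda\Pi)\xi)\|$.

Let $e=z-\bar z$. As long as $\|e\|_2^2\le\eta N/n$, (7) gives

$$
|Q(e)|^2-2\bar\rho\cdot Q(e)\le(\|H(\bar\rho)\|+C\eta)\|e\|_2^2 .
$$

Lemma 7 then yields

$$
\|z-\bar z\|_2\lesssim N^{-1/2}\alpha,\qquad\int_{\tau_1}^\tau|\rho-\bar\rho|^2\lesssim1/N.\tag{18}
$$

Since $1/N\le\eta^2N/n$, the condition on $e$ never fails. Moreover, (7) and (18) give $\int_{\tau_1}^\tau\|H(\rho-\bar\rho)\|\lesssim\sqrt n/N$. Together with Step 2, we have shown that, as long as (10) holds,

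$$
\|z\|_2\le\mathsf p\,\alpha,\qquad\int_0^\tau\big(\|H(\rho)\|-\lambda\big)_+\le1.\tag{19}
$$

**Step 5: smoothness across depth.** Rescale the last line of Lemma 6(iii), and apply Lemma 5 with $\iota$ a sufficiently small negative power of $n$. Whenever $\|\vartheta\|_\infty\le\delta^{-1/10}$, we obtain, for almost every $\tau$,

$$
\frac d{d\tau}\operatorname{Lip}(\vartheta)\le\Big(\frac{\Lambda(r)}\gamma+\frac{|r|}n\Big)\operatorname{Lip}(\vartheta)+\mathsf p|r|\|\vartheta\|_2.\tag{20}
$$

Since $\rho=\Pi\rho$, the quantity $\Lambda(\rho)/\gamma$ is the norm of the block of $H(\rho)$ that couples $v$ and $b$. Hence $\Lambda(r)/\gamma\le\|H(\rho)\|+\mathsf p|r-\rho|$. Initially $\operatorname{Lip}(\vartheta)=0$. By (11), (12), (19) and Grönwall's inequality,

$$
\operatorname{Lip}(\vartheta(\tau))\le\mathsf p\int_0^\tau\frac{\alpha(\tau)}{\alpha(\tau')}\,\alpha(\tau')\,d\tau'\le\mathsf p\,\alpha(\tau).
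$$

Lemma 5 now gives $\mathcal S\le\mathsf p\,\alpha$, which improves (10). All the preceding estimates therefore hold up to $\tau_2$.

**Step 6: a PL condition after untying.** By (17) and (18), $|\rho|\lesssim N^{-1/2}$ at some time in $[\tau_2-1,\tau_2]$. By (12) and the monotonicity of the loss, $|r(\tau_2)|\lesssim N^{-1/2}$. Consider the largest interval starting at $\tau_2$ on which

$$
\|z-\bar z(\tau_2)\|_2^2\le\eta N/n,\qquad\|\vartheta\|_\infty\le\delta^{-1/10}.\tag{21}
$$

We claim that $\|DG(\vartheta)^*x\|_2\ge1/2$ on this interval, for every unit vector $x\in\mathbb R^n$. If $|Px|\ge\sqrt\delta$, the term $\delta^{-1}J_0^*x$ has norm at least $\delta^{-1/2}$, while the rest is $O(\mathsf p\,\delta^{-1/10})$. Otherwise, project on $\mathcal K$ and use Lemma 6(iii), (7) and (11) to get

$$
\|DG(\vartheta)^*x\|_2\ge\|H(\Pi x)\bar z(\tau_2)\|_2-o(1)\ge|M(a(\tau_2))^\top\Pi x|-o(1).
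$$

The second inequality keeps only the coordinates $(b^1,c^1)$. The right-hand side is $1-o(1)$ by (16) and Proposition 8(d), which proves the claim.

It follows that $\frac d{d\tau}|r|\le-\frac12\|\dot\vartheta\|_2\le-\frac14|r|$. The remaining length of the trajectory is thus $\tilde O(N^{-1/2})$. Also $\Lambda(r)\le C\sqrt{n/N}|r|$, so the integral of $\Lambda(r)$ over this interval is $\tilde O(\eta)$. Then (20) and Lemma 5 give $\operatorname{Lip}(\vartheta)+\|\vartheta\|_\infty\le\mathsf p$. Both conditions in (21) are improved, so they hold for all $\tau\ge\tau_2$.

**Step 7: conclusion.** Statement (ii) follows from Steps 5 and 6. The first bound in (i) follows from Step 6, since $\tau_2\le2\log(1/\varepsilon)$.

By (12), (16) and (18), every subinterval of $[\tau_1,\tau_2]$ of length $N^{-1/2}$ contains a time at which $|r|=\lambda+o(1)$. Now $|r|$ is nonincreasing, $\lambda$ is Lipschitz continuous, $\lambda(\tau_1)=1-o(1)$ and $\lambda(\tau_2)=o(1)$. Hence $|r|=\lambda+o(1)$ uniformly over $\tau\ge0$. Solving the logistic equation gives

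$$
\lambda=\big(1+e^{2\mu(t-t_*)}\big)^{-1},\qquad e^{2\mu t_*}=\alpha(0)^{-2}-1.
$$

By Proposition 8(d), $\alpha(0)^2$ is within a constant factor of $\varepsilon(m/n)^{3/2}$. This proves (i).

For (iii), we use Theorem 14 and Proposition 15 of Marion et al. (2024, Appendices A.5 and A.6). They give the double limit and interpolation if, uniformly in $L$:

- $\|\theta\|_\infty$ and $\operatorname{Lip}(\theta)$ are bounded;
- $\|d\theta/dt\|_\infty$ is dominated by a bounded integrable function of $t$;
- the loss tends to zero.

These conditions follow from (i), (ii) and the bound $\|d\theta/dt\|_\infty\le\mathsf p\sqrt\ell$. Discarding the depths $L<n$ does not affect the limit.

Finally, $\|\vartheta(\infty)-\bar z(\tau_2)\|_2\lesssim N^{-1/2}$ for every $L\ge n$. Letting $L\to\infty$ proves (iv), with $a_*=a(\tau_2)$ and $(b_*,c_*)=Y(\tau_2)\xi=\mathcal B^\top a_0+o(1)$. Their norms are given by (16) and Proposition 8(c) and (e). ∎

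### B.4 Proof of Proposition 3

For $L=1$, $F(\theta)$ belongs to the range of the matrix obtained from $\Phi$ by replacing $\tilde W$ with $W_1A$. When $\|\theta\|_2\le1$, this matrix is within $\mathsf p\|\theta\|_2$ of $\Phi$. By Proposition 8(a), $\|\theta\|_2\le n^{-C}$ therefore implies $|\Pi F|\le o(1)|F|$, for $C$ large enough. On the other hand, halving the loss requires $|F|\le2|y|$ and $|\Pi F|\ge|y|/4$. The result follows from (3). ∎

## C Some technical lemmas

This section proves Proposition 8. We first recall the standard results that we need.

**Lemma 9.** *(i) (Ledoux, 2001.) For $u$ uniform on the unit sphere of $\mathbb R^d$, $\operatorname{Var}f(u)\le\mathbb E|\nabla f(u)|^2/(d-1)$. A 1-Lipschitz function of any number of independent copies of $u$ deviates from its mean by more than $x$ with probability at most $2e^{-dx^2/C}$.*

*(ii) (Vershynin, 2012, Remark 5.40.) The empirical second moment matrix of $n$ i.i.d. $C$-sub-Gaussian vectors in dimension $k\le n$ is within $C'\sqrt{k/n}$ of its mean in operator norm, with probability at least $1-2e^{-k}$.*

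*(iii) (Vershynin, 2012, Theorem 5.48.) If $\Xi$ has at most $n$ i.i.d. rows $\Xi_i$, then*

$$
\mathbb E\|\Xi\|^2\le Cn\|\mathbb E\,\Xi_1\Xi_1^\top\|+C\log n\;\mathbb E\max_i|\Xi_i|^2 .
$$

*(iv) (Tropp, 2015, Theorem 4.1.1.) For fixed matrices $X_i$ of size polynomial in $n$,*

$$
\mathbb E\Big\|\sum_i\xi_iX_i\Big\|\le C\sqrt{\frac{\log n}n}\,\max\Big(\Big\|\sum_iX_iX_i^\top\Big\|,\Big\|\sum_iX_i^\top X_i\Big\|\Big)^{1/2}.
$$

*By Jensen's inequality, the bound remains valid with $E\xi$ in place of $\xi$ if $\|E\|\le1$.*

*(v) (Atkinson and Han, 2012, Chapter 2.) For unit vectors $w,w'$, the components of $f(w\cdot u)$ and $f'(w'\cdot u)$ on spherical harmonics of degree $j$ have inner product $\hat f_j\hat f_j'P_j(w\cdot w')$, where $\hat f_j,\hat f_j'$ are the coefficients on the orthonormal Gegenbauer polynomials. Moreover, $P_j(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,X)^j$, where $X$ is one coordinate of a uniform unit vector of $\mathbb R^{d-1}$.*

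The last formula gives $|P_j(x)|\le x^2+1/(d-1)$ for $j\ge2$, and $|P_3(x)|\le C(|x|^3+d^{-3/2})$.

### Proof of Proposition 8

Each event below has probability tending to one. Gaussian concentration gives the claims on $W$ in (a). It also shows that the entries of $\Gamma-I$ and $\tilde W\tilde W^\top/d-I$ are $\tilde O(N^{-1/2})$. Given $u_i$, the numbers $\tilde w_k\cdot u_i$ are independent standard Gaussians, so $|\sigma_i|^2=\beta_0+\tilde O(N^{-1/2})$ for all $i$.

Fix such a matrix $W$. The map $\varphi$ is odd and $C$-Lipschitz, with $|\varphi|\le\sqrt2$. The map $\psi$ is even, centered and $C\sqrt N$-Lipschitz, with $|\psi|_\infty\le1$. By Lemma 9(i), $\sqrt N\varphi$ and $\psi$ are $C$-sub-Gaussian, and every matrix $X$ satisfies

$$
\mathbb E(\psi^\top X\varphi)^2\le C|X|^2/N,\qquad\operatorname{Var}(\varphi^\top X\varphi)\le C|X|^2/N^2.\tag{22}
$$

**Proof of (a).** We show that $\mathbb E\varphi\varphi^\top\succeq I/(CN)$. Consider $u\mapsto(b,a)\cdot\varphi(u)$, with $b\in\mathbb R^d$ and $a\in\mathbb R^m$. The degree-three coefficient of $\sigma(\tilde w_k\cdot u)$ converges, uniformly in $k$, to the Hermite coefficient $\operatorname{Cov}(\sigma'(\zeta),\zeta^2)/\sqrt6<0$. By Lemma 9(v), the inner products between different neurons in degree three are $\tilde O(N^{-3/2})$. Diagonal dominance gives $\mathbb E((b,a)\cdot\varphi)^2\ge|a|^2/(CN)$. Since $\mathbb E((0,a)\cdot\varphi)^2\le C|a|^2/N$, the triangle inequality gives the same lower bound with $|b|^2$ in place of $|a|^2$.

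Lemma 9(ii) now proves the claims on $\Phi$ and $\Psi$. Those on $\xi$ follow from $\operatorname{rank}P=o(n)$.

**Proof of (b).** Let $j=\lceil n/N\rceil$. For a set $\mathcal J$ of at most $j$ neurons, let $\Xi_{\mathcal J}$ have rows $(\psi_{ik})_{k\in\mathcal J}\otimes\varphi_i$. By (22) and Lemma 9(iii), $\mathbb E\|\Xi_{\mathcal J}\|^2\le Cj\log n$. The norm $\|\Xi_{\mathcal J}\|$ is a $C\sqrt N$-Lipschitz function of the inputs. Lemma 9(i) and a union bound over at most $(m+1)^j$ sets give, for all $\mathcal J$,

$$
\Big\|\sum_{k\in\mathcal J}D_k\Phi\Phi^\top D_k\Big\|=\|\Xi_{\mathcal J}\|^2\le Cj\log n.
$$

By (5) and $\Gamma\preceq CI$, we have $\|M(a)\|^2\le C\|\sum_ka_k^2D_k\Phi\Phi^\top D_k\|$. Sort the $a_k^2$ in decreasing order and split them into blocks of size $j$. The block maxima sum to at most $|a|_\infty^2+|a|^2/j$, which proves (b).

**Proof of (c).** We have $(\bar\Sigma_V)_{kk'}=\Gamma_{kk'}T_{kk'}/(\pi\gamma)^2$, where $T_{kk'}=\operatorname{tr}(S^\top D_{k'}\Pi D_kS)/n$. The rows of $\Gamma$ have bounded Euclidean norm. It is therefore enough to show that each row of $T-\beta_0\beta_1I$ has Euclidean norm $\tilde O(\eta)$. This gives the bound on $\ell^\infty$ by the Cauchy-Schwarz inequality, and the bound on $\ell^2$ by symmetry.

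We first remove the projection. The matrix $\Phi^\top D_k\Phi=\sum_i\psi_{ik}\varphi_i\varphi_i^\top$ is a sum of independent terms of Frobenius norm at most 2. By (22), its mean has Frobenius norm at most $Cn/N\le C\sqrt n$. The bounded differences inequality gives $|\Phi^\top D_k\Phi|\lesssim\sqrt n$ for all $k$, and thus $|PD_k\Phi|\lesssim\sqrt N$ by (a). Tested against a unit vector $x$, the contribution of $P$ to row $k$ of $T$ is at most

$$
\frac1n|\operatorname{diag}(\Psi x)S|\,|PD_kS|\lesssim\sqrt{N/n}.
$$

What remains is $\frac1n\sum_i|\sigma_i|^2\psi_i\psi_i^\top$, which is within $\tilde O(\eta)$ of $\beta_0\mathbb E\psi\psi^\top$ in operator norm by Lemma 9(ii). The off-diagonal entries of $\mathbb E\psi\psi^\top$ are $\tilde O(1/N)$ by Lemma 9(v), because $\psi$ is even and centered. Its diagonal entries are $\beta_1+\tilde O(N^{-1/2})$, as one sees by writing $u$ as a normalized Gaussian vector. This proves the claim for $\bar\Sigma_V$. For $\bar\Sigma_W$, replace $S$, $\Gamma/\pi^2$ and $\beta_0$ by $U$, $I$ and $1$.

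**Proof of (d).** Let $\hat\Omega$ and $\Omega$ be the lower right $m\times m$ blocks of $(N\Phi^\top\Phi/n)^{-1}$ and $(N\mathbb E\varphi\varphi^\top)^{-1}$. Their eigenvalues lie in $[C^{-1},C]$, and $\|\hat\Omega-\Omega\|\le C\eta$. We can write

$$
\mathsf v=\frac\gamma n\sqrt{\frac Nm}\,\hat\Omega^{1/2}\zeta',
$$

with $\zeta'\sim\mathcal N(0,I_m)$ independent of the inputs and $W$. This gives the bounds on $|\mathsf v|$ and $|a_0|_\infty$.

The unit vector $\tilde a=-\Omega^{1/2}\zeta'/|\Omega^{1/2}\zeta'|$ is independent of the inputs and satisfies $|\tilde a-a_0|\le C\eta$ and $|\tilde a|_\infty\lesssim N^{-1/2}$. By (b), it suffices to prove the last claim for $\tilde a$, on which we condition.

Write $M(\tilde a)=\Pi\,\Xi$. The rows $\Xi_i$ are i.i.d., being the images of $(\operatorname{diag}(\tilde a)\psi_i)\otimes\varphi_i$ under a fixed linear map of bounded norm. They have three properties.

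- Each $\Xi_i$ is a bounded and $\tilde O(1)$-Lipschitz function of $u_i$. Hence all the $|\Xi_i|^2$ are within $\tilde O(N^{-1/2})$ of their common mean $\varsigma$.
- By (22), $\|\mathbb E\,\Xi_1\Xi_1^\top\|\lesssim N^{-2}$. Lemma 9(iii) then gives $\mathbb E\|\Xi\|^2\lesssim1$.
- For $i\ne i'$, $\Xi_i\cdot\Xi_{i'}$ is a sum of two products $(\psi_i^\top X\psi_{i'})(\varphi_i^\top X'\varphi_{i'})$, with $\|X\|\lesssim1/N$ and $\|X'\|\le C$. Given $u_{i'}$, each factor is sub-Gaussian at scale $\tilde O(N^{-1/2})$. Hence $\mathbb E\max_{i\ne i'}(\Xi_i\cdot\Xi_{i'})^2\lesssim N^{-2}$.

The off-diagonal part of $\Xi\Xi^\top$ is four times the average, over all subsets $\mathcal J$ of the sample, of its $\mathcal J\times\mathcal J^c$ block padded with zeros. Conditionally on the rows in $\mathcal J^c$, this block has i.i.d. rows. By Lemma 9(iii), its expected squared operator norm is

$$
\tilde O(n/N^2)\big(\mathbb E\|\Xi\|^2+1\big)\lesssim\eta^2 .
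$$

Markov's inequality gives $\|M(\tilde a)M(\tilde a)^\top-\varsigma\Pi\|\lesssim\eta$. The normalized trace of $M(\tilde a)M(\tilde a)^\top$ is $\tilde a^\top\bar\Sigma\tilde a$, so (c) yields $\varsigma=1+\tilde O(\eta)$.

**Proof of (e).** Condition on the inputs and $W$, and let $\mathcal B_V'$ be an independent copy of the Gaussian matrix $\mathcal B_V$. Jensen's inequality and a rotation of the pair by $\pi/4$ give

$$
\mathbb E\|\Sigma_V-\bar\Sigma_V\|\le\mathbb E\|\mathcal B_V\mathcal B_V^\top-\mathcal B_V'\mathcal B_V'^\top\|\le2\,\mathbb E\|\mathcal B_V\mathcal B_V'^\top\|.
$$

Write $\mathcal B_V=\sum_i(\Pi\xi)_i\mathcal B_i$, where row $k$ of $\mathcal B_i$ is $\psi_{ik}\,w_k'\otimes\sigma_i/(\pi\gamma\sqrt q)$. Then

$$
(\mathcal B_V\mathcal B_i^\top)_{kk'}=(\pi\gamma)^{-2}\,(\sigma_i^\top S^\top D_k\Pi\xi)\,\Gamma_{kk'}\,\psi_{ik'} .
$$

Hence $\|\mathcal B_V\mathcal B_i^\top\|\le C\max_k|\sigma_i^\top S^\top D_k\Pi\xi|$. These Gaussian variables have variance at most $\|S\|^2/n\le C/N$. Lemma 9(iv), applied conditionally on $\mathcal B_V$, gives $\mathbb E\|\mathcal B_V\mathcal B_V'^\top\|\lesssim N^{-1/2}$. The same argument applies to $\mathcal B_W$, and Markov's inequality proves (e).

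**Proof of (f).** We have $g(r)=\sum_ir_i\psi_i\varphi_i^\top$. By (a), both $\sum_i|\varphi_i|^2\psi_i\psi_i^\top$ and $\sum_i|\psi_i|^2\varphi_i\varphi_i^\top$ have operator norm at most $Cn$. Lemma 9(iv) gives the bound in expectation, and Markov's inequality gives the bound on $\|g(\Pi\xi)\|$. ∎
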